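# A SHORT PROOF OF THE POSTERIOR CONVERGENCE RATES FOR BERNSTEIN POLYNOMIAL PRIORS

Claude

*Autonomous unpublished manuscript*

A Bernstein polynomial prior selects a density on the unit interval by drawing an order $k$ and then Dirichlet weights for $k$ fixed beta densities. Suppose that the prior probabilities of the order decay geometrically, and that the Dirichlet parameters are bounded above and are at least a fixed power of $1/k$. Ghosal (2001) showed that the posterior then converges at the rate $n^{-1/3}(\log n)^{5/6}$ at a density which is bounded away from 0 and has a bounded second derivative, and at the rate $(\log n)/\sqrt n$ at a Bernstein density. In this article, we derive both rates from one finite sample inequality, proved by multiplying out the likelihood and applying Hölder's inequality. No tests, sieves, coverings or prior probabilities of neighborhoods are needed. The lower bound on the Dirichlet parameters is used in the original proof of the first rate but is missing from its statement. We weaken it, and show by an example that it cannot be dropped.

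**1. Introduction.** Mixtures of beta densities are a natural model for a density on $(0,1]$. The model is particularly simple when the components are fixed and only the weights are unknown. For $1\le j\le k$, put

$$\beta_{j,k}(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j}.$$

A Bernstein density of order $k$ is a mixture

$$b(x;k,\mathbf w)=\sum_{j=1}^k w_j\beta_{j,k}(x),\tag{1.1}$$

where $\mathbf w$ is a probability vector. We write $\mathscr B_k$ for the set of these densities. Petrone (1999) introduced priors on such mixtures. We consider the prior

$$\Pi=\sum_{k=1}^\infty\rho(k)Q_k,\tag{1.2}$$

where $\rho$ is a probability mass function and $Q_k$ is the law of (1.1) when $\mathbf w$ is Dirichlet with parameters $\alpha_{1,k},\dots,\alpha_{k,k}$. Throughout, $0<\alpha_{j,k}\le M$ for a constant $M\ge1$.

Petrone and Wasserman (2002) established consistency of the posterior, and Ghosal (2001) obtained its rate of convergence. His main result, Theorem 2.3, gives the rate $n^{-1/3}(\log n)^{5/6}$ when $\rho$ decays geometrically and the true density is bounded away from 0 with a bounded second derivative. The proof invokes the general theorem of Ghosal, Ghosh and van der Vaart (2000), which rests on the existence of tests. To apply it, one constructs a sieve, estimates its packing numbers, and bounds the prior probability of a Kullback–Leibler neighborhood through a small ball estimate for the Dirichlet distribution. Kruijer and van der Vaart (2008) extended the result to Hölder densities.

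Later work has shortened parts of this route. Walker, Lijoi and Prünster (2007) and Xing (2008) replaced the tests by sums of powers of prior probabilities. For Bernstein priors they obtained the rate $n^{-1/3}(\log n)^{1/3}$ when $\rho(k)\le k^{-ck}$, with $c=4$ and any $c>0$, respectively. This condition excludes geometric $\rho$, and both papers take the covering numbers and the prior concentration rate from Ghosal (2001). Zhang (2006) and Jiang (2014) gave general finite sample bounds for the posterior. Applied to (1.2), these too require a covering of the model and an estimate of the prior mass near the true density.

In this article, we dispense with both of these estimates. The likelihood ratio of a density in $\mathscr B_k$ is a combination of at most $(n+1)^k$ random variables of mean one, with multinomial probabilities as coefficients. The sum $S_k$ of these variables bounds every such likelihood ratio from above. Up to an explicit factor, it also bounds the integrated likelihood ratio from below. Thus one quantity controls both the numerator and the denominator in Bayes' formula. We apply the upper bound only to a power of the likelihood ratio of order $1/\log n$. The resulting loss is absorbed by the geometric tail of $\rho$, so that no sieve is needed either.

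The ingredients have been used before. The term by term comparison of a mixture likelihood with its Dirichlet average is the argument of Cover and Ordentlich (1996) for universal portfolios, and $S_k$ is an envelope of the kind used in universal coding by Shtarkov (1987). Splitting the likelihood into a fractional power and a power of its maximum is an idea of Walker and Hjort (2001). Summing fractional powers of posterior probabilities is due to Walker (2004). The bound closest in form to ours is Proposition 2 of Jiang (2014), which also uses a negative moment of the likelihood ratio. Our contribution is to combine these devices into a direct proof of Theorems 2.2–2.4 of Ghosal (2001). We do not consider his results on maximum likelihood or the Bayesian bootstrap.

One hypothesis calls for comment. Ghosal's Theorems 2.3 and 2.4 are stated with only an upper bound on the $\alpha_{j,k}$. His argument, however, applies his Lemma A.1, whose hypothesis there amounts to $\alpha_{j,k}\ge ck^{-\kappa}$ for some constants $c,\kappa>0$. Without some lower bound, Theorem 2.3 is false, as we show in Section 3. Put

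$$a_k=\prod_{j=1}^k\min(\alpha_{j,k},1).$$

For these two theorems we assume only that

$$\log(1/a_k)=O(k\log k)\qquad\text{as }k\to\infty.\tag{1.3}$$

This is weaker than $\alpha_{j,k}\ge ck^{-\kappa}$. It holds for uniformly distributed weights, and for the Bernstein–Dirichlet prior whenever the base measure has a density bounded away from 0.

Section 2 contains the inequality and the rates, numbered as in Ghosal (2001). Section 3 gives the example, and the Appendix bounds a Dirichlet moment. We write $\lesssim$ for an inequality that holds up to a constant factor.

**2. Convergence rate of posterior.** Let $X_1,X_2,\dots$ be independent with a density $f_0$ that is positive on $(0,1)$, and let $E_0$ denote expectation under their law. Write

$$h^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2,\qquad \chi^2(f_0,g)=\int\frac{(f_0-g)^2}{g}=\int\frac{f_0^2}{g}-1.$$

The distance $d$ may be either $h$ or the $L_1$-distance. Since $\|f-f_0\|_1\le2h(f,f_0)$, we give the proofs for $h$. The posterior is

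$$\Pi(A\mid X_1,\dots,X_n)=\frac{\int_AR\,d\Pi}{\int R\,d\Pi},\qquad R(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

All the rates follow from the next inequality.

THEOREM 2.1. *Fix an order $m$ with $\rho(m)>0$ and a density $g\in\mathscr B_m$, and put*

$$\Lambda_n=n\chi^2(f_0,g)+\log\frac1{\rho(m)a_m}+(M+1)m\log(n+1).$$

*Then for all $n\ge1$, $\varepsilon>0$ and $0<t\le1/2$,*

$$E_0\Pi(h(f,f_0)>\varepsilon\mid X_1,\dots,X_n)\le e^{(\Lambda_n-nt\varepsilon^2)/3}\sum_{k=1}^\infty\{\rho(k)(n+1)^{tk}\}^{1/3}.\tag{2.1}$$

PROOF. Let $f=b(\cdot;k,\mathbf w)$. Multiplying out $R(f)$ gives one term for each sequence of labels $(z_1,\dots,z_n)\in\{1,\dots,k\}^n$. Group the terms by the vector $N=(N_1,\dots,N_k)$, where $N_j$ counts the occurrences of label $j$. Then

$$R(f)=\sum_Np_N(\mathbf w)Y_N,\qquad p_N(\mathbf w)=\frac{n!}{N_1!\cdots N_k!}\,w_1^{N_1}\cdots w_k^{N_k},$$

where $Y_N$ is the average of $\prod_i\beta_{z_i,k}(X_i)/f_0(X_i)$ over the sequences with counts $N$. Each $Y_N$ is nonnegative, has mean one and does not depend on $\mathbf w$. Put $S_k=\sum_NY_N$. There are at most $(n+1)^k$ vectors $N$, and $p_N(\mathbf w)\le1$, so

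$$R(f)\le S_k\quad\text{for all }f\in\mathscr B_k,\qquad E_0S_k\le(n+1)^k.\tag{2.2}$$

At the order $m$, Lemma A.1 of the Appendix shows that every $p_N(\mathbf w)$ has Dirichlet mean at least $\delta=a_m(n+1)^{-(M+1)m}$. Hence

$$\int R\,d\Pi\ge\rho(m)\int R\,dQ_m\ge\rho(m)\delta S_m\ge\rho(m)\delta R(g).\tag{2.3}$$

Let $A=\{f:h(f,f_0)>\varepsilon\}$. Its posterior probability is $\sum_k\pi_k$, where $\pi_k=\rho(k)\int_AR\,dQ_k/\int R\,d\Pi$. Using $R\le S_k^tR^{1-t}$ in the numerator and (2.3) in the denominator, we get

$$\pi_k\le\frac{\rho(k)}{\rho(m)\delta}\cdot S_k^t\cdot\int_AR^{1-t}\,dQ_k\cdot\frac1{R(g)}.\tag{2.4}$$

The three random factors satisfy

$$E_0S_k^t\le(n+1)^{tk},\qquad E_0\int_AR^{1-t}\,dQ_k\le e^{-nt\varepsilon^2},\qquad E_0\frac1{R(g)}\le e^{n\chi^2(f_0,g)}.\tag{2.5}$$

The first bound follows from (2.2) and Jensen's inequality. For the second, the weighted arithmetic–geometric mean inequality gives $f^{1-t}f_0^t\le(1-2t)f+2t\sqrt{ff_0}$. Therefore

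$$E_0R(f)^{1-t}=\Big(\int f^{1-t}f_0^t\Big)^n\le\{1-th^2(f,f_0)\}^n,$$

and we integrate over $A$. The third holds because $E_0R(g)^{-1}=\{1+\chi^2(f_0,g)\}^n$.

Since $\pi_k\le1$, we have $\pi_k\le\pi_k^{1/3}$. Take cube roots in (2.4) and apply Hölder's inequality in the form $E_0(UVW)^{1/3}\le(E_0U\,E_0V\,E_0W)^{1/3}$. By (2.5),

$$E_0\pi_k\le\{\rho(k)(n+1)^{tk}e^{\Lambda_n-nt\varepsilon^2}\}^{1/3}.$$

Summing over $k$ gives (2.1). $\square$

Suppose now that $\rho(k)\le Be^{-\gamma k}$ for some $B,\gamma>0$. Choose $t=\gamma/\{2\log(n+1)\}$, which lies between $\gamma/(4\log n)$ and $1/2$ for large $n$. The series in (2.1) is then at most the constant $\sum_k(Be^{-\gamma k/2})^{1/3}$. Thus, for large $n$,

$$E_0\Pi(h(f,f_0)>\varepsilon\mid X_1,\dots,X_n)\lesssim\exp\Big\{\frac13\Big(\Lambda_n-\frac{\gamma n\varepsilon^2}{4\log n}\Big)\Big\}.\tag{2.6}$$

It only remains to choose $m$ and $g$. We begin with the case in which the true density belongs to the model. Here condition (1.3) is not needed.

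THEOREM 2.2. *Suppose that $f_0\in\mathscr B_{k_0}$ for some $k_0$, and that $0<\rho(k)\le Be^{-\gamma k}$ for all $k$, where $B,\gamma>0$. There is a constant $C$ such that, for all large $n$,*

$$E_0\Pi\Big(d(f,f_0)>C\frac{\log n}{\sqrt n}\,\Big|\,X_1,\dots,X_n\Big)\le n^{-2}.$$

PROOF. Take $m=k_0$ and $g=f_0$. Then $\Lambda_n\lesssim\log n$, while $n\varepsilon^2/\log n=C^2\log n$ for $\varepsilon=C(\log n)/\sqrt n$. Apply (2.6) with $C$ large. $\square$

The main result concerns a general smooth density. Put $r_n=n^{1/3}(\log n)^{2/3}$.

THEOREM 2.3. *Suppose that $f_0$ is bounded away from 0 and has a bounded second derivative. Assume (1.3), and assume that $B_1e^{-\gamma_1k}\le\rho(k)\le Be^{-\gamma k}$ for all $k$, where $B_1,B,\gamma_1,\gamma>0$. There is a constant $C$ such that, for all large $n$,*

$$E_0\Pi\big(d(f,f_0)>Cn^{-1/3}(\log n)^{5/6}\mid X_1,\dots,X_n\big)\le e^{-r_n}.$$

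PROOF. We use the classical approximation by Bernstein polynomials [Lorentz (1953)], and include the calculation. Let $g=b(\cdot;m,\mathbf w)$ with $w_j=\int_{(j-1)/m}^{j/m}f_0$. Then $g(x)=Ef_0(Z)$, where $Z=(J+U)/m$, the variable $J$ is binomial $(m-1,x)$, and $U$ is independent of $J$ and uniform on $(0,1)$. In particular, $g\ge\inf f_0>0$. Moreover,

$$E(Z-x)=\frac{1/2-x}{m},\qquad E(Z-x)^2=\frac{(m-1)x(1-x)+1/12+(1/2-x)^2}{m^2}\le\frac1{3m}.$$

The derivative $f_0'$ is bounded because $f_0''$ is. Taylor's formula gives $|g-f_0|\le\|f_0'\|_\infty/(2m)+\|f_0''\|_\infty/(6m)$, and so $\chi^2(f_0,g)\lesssim m^{-2}$.

For any $m$ of the exact order $(n/\log n)^{1/3}$, condition (1.3) and the lower bound on $\rho$ now yield

$$\Lambda_n\lesssim nm^{-2}+m\log n\lesssim r_n.\tag{2.7}$$

For $\varepsilon=Cn^{-1/3}(\log n)^{5/6}$ we have $n\varepsilon^2/\log n=C^2r_n$. Apply (2.6) with $C$ large. $\square$

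By Markov's inequality and the Borel–Cantelli lemma, the posterior probabilities in Theorems 2.2 and 2.3 tend to 0 almost surely, and hence in probability.

In this proof, the choice of $t$ costs a factor $(\log n)^{1/2}$ in the rate. The factor disappears if the prior is truncated, because $t$ can then be held fixed.

THEOREM 2.4. *Let $f_0$ be as in Theorem 2.3, and let $k_n$ be integers of the exact order $(n/\log n)^{1/3}$. Let $\Pi_n$ be priors of the form (1.2), with $\rho_n$ supported on $\{1,\dots,k_n\}$ and $\rho_n(k_n)\ge B_1e^{-\gamma_1k_n}$ for constants $B_1,\gamma_1>0$. The Dirichlet parameters may depend on $n$, provided that, for large $n$, those of order $k_n$ are at most $M$ and satisfy $\log(1/a_{k_n})\lesssim k_n\log k_n$. There is a constant $C$ such that, for all large $n$,*

$$E_0\Pi_n\big(d(f,f_0)>Cn^{-1/3}(\log n)^{1/3}\mid X_1,\dots,X_n\big)\le e^{-r_n}.$$

PROOF. The proof of Theorem 2.1 uses the Dirichlet parameters only at the order $m$. Take $m=k_n$ and $g$ as above, so that (2.7) holds, and take $t=1/2$. The series in (2.1) is at most $k_n(n+1)^{k_n/6}=e^{O(r_n)}$. For $\varepsilon=Cn^{-1/3}(\log n)^{1/3}$ we have $nt\varepsilon^2=C^2r_n/2$, and the result follows for large $C$. $\square$

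REMARK 2.1. The rate of Walker, Lijoi and Prünster (2007) and Xing (2008) also follows from (2.1). In Theorem 2.3, replace the condition on $\rho$ by $k^{-c'k}\lesssim\rho(k)\lesssim k^{-ck}$, with $c,c'>0$. Then (2.7) still holds. Take $t=\min(1/2,c/4)$ and put $u=(n+1)^{1/4}$. Since $(2u/k)^k\le(2u)^k/k!\le e^{2u}$, we have

$$\rho(k)(n+1)^{tk}\lesssim(u/k)^{ck}\le e^{2cu}2^{-ck}.$$

The series in (2.1) is therefore at most $e^{O(r_n)}$, and the rate is $n^{-1/3}(\log n)^{1/3}$.

**3. The condition on the Dirichlet parameters.** The following example shows that (1.3) cannot simply be deleted from Theorem 2.3, even though all the parameters are positive and bounded.

Take $f_0(x)=e^x/(e-1)$ and $\rho(k)=2^{-k}$. Let $\alpha_{1,k}=1$ and $\alpha_{j,k}=\eta_k$ for $j\ge2$, where $\eta_k\in(0,1]$ will be chosen below. Put $U_n=\{f:\|f-f_0\|_1\le n^{-1/4}\}$. The set $\mathscr B_k$ is compact in $L_1$ and does not contain $f_0$, which is not a polynomial. Hence there is an integer $n_k$ such that $\mathscr B_k\cap U_n=\varnothing$ for all $n>n_k$.

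The density $\beta_{1,k}$ gives mass at least $1/2$ to $(0,1/2]$, whereas $f_0$ gives it mass $1/(1+\sqrt e)<2/5$. Thus $\|\beta_{1,k}-f_0\|_1>1/5$. Under $Q_k$ we have $E\|f-\beta_{1,k}\|_1\le2E(1-w_1)\le2k\eta_k$. We may therefore choose $\eta_k$ so small that

$$Q_k(\|f-f_0\|_1\le1/5)\le4^{-n_k}.$$

Let $n\ge5^4$. Then $Q_k(U_n)=0$ if $n>n_k$, and $Q_k(U_n)\le4^{-n_k}\le4^{-n}$ otherwise. So $\Pi(U_n)\le4^{-n}$. On the other hand, $\mathscr B_1$ consists of the uniform density and $f_0<2$, so $\int R\,d\Pi\ge2^{-n-1}$. As $E_0R(f)=1$, it follows that

$$E_0\Pi(U_n\mid X_1,\dots,X_n)\le2^{n+1}\Pi(U_n)\le2^{1-n}.$$

For every $C$, the $d$-ball of radius $Cn^{-1/3}(\log n)^{5/6}$ about $f_0$ lies in $U_n$ for large $n$. Its posterior probability therefore tends to 0 rather than to 1.

## APPENDIX

The following bound is all that Theorem 2.1 requires of the Dirichlet distribution. Bounds of this type for the parameters $1$ and $1/2$ appear in Cover and Ordentlich (1996).

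LEMMA A.1. *Let $\mathbf w$ be Dirichlet with parameters $\alpha_1,\dots,\alpha_k\in(0,M]$, where $M\ge1$. For nonnegative integers $N_1,\dots,N_k$ with sum $n\ge1$,*

$$E\,p_N(\mathbf w)\ge(n+1)^{-(M+1)k}\prod_{j=1}^k\min(\alpha_j,1).$$

PROOF. Write $(\alpha)_r=\alpha(\alpha+1)\cdots(\alpha+r-1)$ and $\sigma=\sum_j\alpha_j\le Mk$. By the Dirichlet integral,

$$E\,p_N(\mathbf w)=\frac{n!}{(\sigma)_n}\prod_{j=1}^k\frac{(\alpha_j)_{N_j}}{N_j!}.$$

The ratio $(\alpha)_r/r!$ equals 1 for $r=0$ and is at least $\alpha/r$ for $r\ge1$. So the $j$th factor of the product is at least $\min(\alpha_j,1)/(n+1)$. Finally, by Bernoulli's inequality,

$$\frac{(\sigma)_n}{n!}\le\prod_{i=1}^n\Big(1+\frac{Mk}i\Big)\le\prod_{i=1}^n\Big(1+\frac1i\Big)^{Mk}=(n+1)^{Mk}.\qquad\square$$
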